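\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DRAfp}{\mathcal{DRA}_{\mathit{fp}}}
\newcommand{\GA}{\mathbf{GA}^{+}}
\newcommand{\dis}{\operatorname{dis}}

\begin{document}

\title{From Local Observations to Survey Knowledge:\\
A Threshold for Random Scenes in the Dipole Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent perceives spatial relations only between nearby objects. Moratz,
L\"ucke and Mossakowski showed by an example that, in the dipole calculus
$\DRAfp$, such observations can entail the relations between distant objects.
We determine when this happens in random scenes.

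Consider $n$ independent random dipoles of length $O(r)$ in the unit square,
with a roughly uniform density. Suppose that all relations within views of
radius about $r$ are observed without error. Then the following holds with
probability tending to one. If $r\ge n^{-1/3+\varepsilon}$, the observed
relations entail all but a fraction $n^{\varepsilon}/(nr^3)$ of all relations,
and they fix the scene to this precision up to an affine map. A map of this
quality can be computed in polynomial time. If $r\le n^{-1/3-\varepsilon}$,
they entail only a vanishing fraction of all relations. For $r\ge n^{-1/100}$,
which includes completely observed scenes, we also compute an exact Euclidean
solution in polynomial time, although consistency is NP-hard in the worst case.
\end{abstract}

\section{Introduction}

Qualitative spatial reasoning replaces measurements by a finite vocabulary of
relations such as ``to the left of''. These relations are easy to perceive,
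but they are usually perceived locally. An agent that moves through a town
sees a few streets at a time. For navigation it needs \emph{survey knowledge},
that is, relations between objects which it has never seen together.

Oriented line segments, or \emph{dipoles}, are a standard representation of
objects with an intrinsic direction \cite{Schlieder,MRW}. Moratz, L\"ucke and
Mossakowski \cite{MLM} derived the composition table of the dipole calculus
$\DRAfp$ from the orbits of the affine group. In their application, local
observations of twelve streets determine all but four of the pairwise
relations. They close by asking for quantitative measures of the quality of
approximate reasoning about relative position.

Two questions stand behind this example. How much survey knowledge do local
observations entail in a large scene? And can this knowledge be computed?
Worst-case results are discouraging. Algebraic closure does not decide
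consistency for $\DRAfp$ \cite{MLM}. Consistency of relative direction
constraints is NP-hard even for base relations \cite{WolterLee}, and for
standard calculi it is complete for the existential theory of the reals
\cite{Lee}. Polynomial methods such as \cite{LM} test necessary conditions
only.

We answer both questions for random scenes with error-free observations. A
scene consists of $n$ independent dipoles of length $O(r)$ in the unit square,
with a density that is bounded above and below as in
Definition~\ref{def:scene}. The agent records all relations within views of
radius about $r$. With probability tending to one, we obtain the following.
\begin{itemize}
\item Survey knowledge has a threshold at $r=n^{-1/3}$, where a view contains
about $n^{1/3}$ dipoles. The observed relations entail almost all relations if
$r\ge n^{-1/3+\varepsilon}$, and almost none if $r\le n^{-1/3-\varepsilon}$
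(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $r\ge n^{-1/3+\varepsilon}$, the largest deviation of a solution from
the scene, modulo affine maps, is $n^{o(1)}/(nr^3)$. If $r$ is also below a
small constant, the same expression gives the fraction of undetermined
relations.
\item For $r\ge n^{-1/3+\varepsilon}$, a polynomial-time algorithm attains this
quality up to a factor $n^{\varepsilon}$ (Theorem~\ref{thm:map}). For
$r\ge n^{-1/100}$, a further step satisfies every observed constraint exactly
(Theorem~\ref{thm:exact}).
\end{itemize}
The expression $1/(nr^3)$ has a simple reading. We show that the $m\approx
nr^2$ dipoles of a view fix each other to relative precision about $1/m$, which
is far below their spacing $m^{-1/2}$. These errors add up along the $1/r$
views that are needed to cross the square.

The closest earlier results concern order types and ordinal embedding. Goaoc
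et al.\ \cite{limits} prove that a compactly supported measure which charges no
line, and whose support has interior points, is determined projectively by the
distribution of its order types. This is a statement about the limit and gives
no rate. Random and randomly perturbed order types have realizations with few
bits \cite{FH,DDGG,smoothed}. This provides short certificates, but no
polynomial-time method for finding them. Dense instances of order type
realizability have an approximation scheme \cite{dense}, whose output may
violate a small constant fraction of the constraints. For comparisons of
distances, uniqueness in the limit is shown in \cite{KvL}. Arias-Castro
\cite{AC} bounds the error for comparisons within distance $r$ by the spacing
of the sample divided by $r^2$. In the plane this bound tends to zero for $r$
above $n^{-1/4}$, up to logarithms, and no matching lower bound is given.

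We use several known ideas. Gluing local reconstructions and starting from a
few landmarks both appear in \cite{AC}. Lemma~\ref{lem:coarse} contains a
finite form of the uniqueness argument of additive conjoint measurement
\cite{KLST}. Lemma~\ref{lem:improve} follows the scheme of ``improvement of
flatness'' from regularity theory, which goes back to De Giorgi. Two further
arguments produce the exponent. Short chains of near contacts between points
and lines force nearby points to move together, even when their displacement
is much smaller than their distance. Conversely, a scene can be bent by moving
each cluster of nearly degenerate pairs with an affine map of its own.

Section~\ref{sec:model} introduces scenes, views and two measures of survey
knowledge. Section~\ref{sec:view} proves that a single view is rigid.
Section~\ref{sec:survey} combines the views and establishes the threshold.
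Section~\ref{sec:alg} presents the algorithms, and we end with a summary and
open questions.

\section{Representation of Dipole Scenes and Observations}\label{sec:model}

\subsection{Basic Representation of Dipole Relations}

A dipole $A$ has a start point $s_A$, an end point $e_A\ne s_A$ and a vector
$d_A=e_A-s_A$. We call the five determinants
\[
\begin{gathered}
\det(d_A,s_B-s_A),\quad \det(d_A,e_B-s_A),\quad
\det(d_B,s_A-s_B),\quad \det(d_B,e_A-s_B),\\ \det(d_A,d_B)
\end{gathered}
\]
the \emph{tests} of the pair $A,B$. The first four are \emph{side tests}, and
the last is the \emph{direction test}. If no test vanishes, the $\DRAfp$ base
relation of the pair is exactly the list of their signs
\cite[Section~2]{MLM}. In our scenes, almost surely no test vanishes. The group
$\GA$ of orientation-preserving affine bijections preserves all relations,
since it multiplies the tests by a positive number.

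\subsection{Scenes and Views}

Let $K=[0,1]^2$. We fix $0<\alpha\le 1/4$ and $0<\varepsilon<1/3$. The range
$r\in(0,2]$ may depend on $n$.

\begin{defn}[Scene]\label{def:scene}
A \emph{scene} consists of $n$ independent dipoles with a common density
$\rho(s,e)$ on $K\times K$, such that $\rho\le\alpha^{-1}r^{-2}$ everywhere,
$\rho\ge\alpha r^{-2}$ if $|e-s|\le r$, and $\rho=0$ if $|e-s|>r/\alpha$.
\end{defn}

\begin{defn}[Views]
Each dipole $A$ has a \emph{view} $V_A$, which is any set of dipoles of the
scene with
\[
\{B:|s_B-s_A|\le r\}\subseteq V_A\subseteq\{B:|s_B-s_A|\le r/\alpha\}.
\]
A pair is \emph{observed} if it lies in a common view. The constraint network
$\Theta$ carries the true base relation on each observed pair and the universal
relation on all other pairs.
\end{defn}

\begin{exmp}
The uniform distribution on the dipoles of length at most $r$ in $K$ gives a
scene with $\alpha=1/4$. For $r=2$, the $2n$ endpoints are independent and
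uniform, and $\Theta$ is the complete scenario of the scene.
\end{exmp}

We write ``a.a.s.'' for ``with probability tending to one as $n\to\infty$''.
All such statements hold simultaneously for all choices of the views. The
letters $c$ and $C$, and the $O$-notation, refer to positive constants that
depend only on $\alpha$, $\varepsilon$ and parameters declared to be fixed. If
we describe a dipole by $s$, its angle $\varphi$ and its relative length
$\lambda=|d|/r$, then its law is bounded by the measure
\begin{equation}\label{eq:dom}
\alpha^{-1}\lambda\,d\lambda\,d\varphi\,ds
\quad\text{on}\quad (0,1/\alpha]\times[0,2\pi)\times K .
\end{equation}

\subsection{Two Measures of Survey Knowledge}

A \emph{placement} $y$ assigns a point $y_p\in\R^2$ to each endpoint $p$. The
scene itself is the placement $x$ with $x_p=p$. Maps of the plane act on
placements pointwise, and $\|y\|$ is the largest absolute value of a
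coordinate. A \emph{solution} is a placement that satisfies $\Theta$. It need
not lie in $K$.

\begin{defn}[Uncertainty and distortion]
A pair is \emph{determined} if it has the same base relation in all solutions.
The \emph{uncertainty} $U(\Theta)$ is the fraction of the $\binom n2$ pairs
that are not determined. The \emph{distortion} of a placement $y$ is
\[
\dis(y)=\inf_{F\in\GA}\ \max_A\Bigl(|Fy_{s_A}-s_A|
+\frac{|Fy_{e_A}-Fy_{s_A}-d_A|}{r}\Bigr).
\]
\end{defn}

Thus $U(\Theta)$ measures logical consequence, and it limits every sound
reasoning method. As usual in constraint reasoning, only the constraints count
as premises. Inferring distances from the pattern of observed pairs is a
different problem \cite{DDHM}.

\begin{lem}\label{lem:pairs}
Let $0<\Delta\le1$. There is a set of pairs, of expected size $O(\Delta n^2)$,
such that every placement of distortion less than $\Delta$ gives all other
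pairs their true relation.
\end{lem}
\begin{proof}
After a map from $\GA$, such a placement changes each side test by
$O(\Delta r)$ and each direction test by $O(\Delta r^2)$. Take the pairs that
have a test this small. For a side test with the line of $A$, this confines an
endpoint of $B$ to a strip of width $O(\Delta/\lambda_A)$. For the direction
test, it confines $\varphi_B$ to a set of measure
$O(\Delta/(\lambda_A\lambda_B))$. By \eqref{eq:dom}, both events have
probability $O(\Delta)$.
\end{proof}

\section{Rigidity of a Single View}\label{sec:view}

In this section we work at the scale of one view. Let $D_a$ be the closed disc
of radius $a$ about the origin, and fix $R\ge3$. Let $\Omega$ be the set of
dipoles of length at least $1$ with both endpoints in $D_3$.

\subsection{Rich Sets of Dipoles}

We identify an oriented line with the function $h(z)=\nu\cdot z-b$, where
$|\nu|=1$. The distance $|h-h'|$ of two affine functions is the Euclidean
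distance of their coefficient vectors. The line of $A$ is
$h_A(z)=\det(d_A,z-s_A)/|d_A|$, and its normal is $\nu_A$. Given $t>0$, we
write
\[
p\prec A\ \text{ if }\ -3t\le h_A(p)<0,\qquad
A\prec p\ \text{ if }\ 0<h_A(p)\le3t .
\]

\begin{defn}[Dense and rich sets]
A finite set $S\subseteq\Omega$ is \emph{$\gamma$-dense} if every point of
$D_2$ is within $\gamma$ of a start point of $S$, and every line with
$|b|\le2$ is within $\gamma$ of some $h_A$ with $A\in S$. For $j\ge1000$, it is
\emph{$(k,j,t)$-rich} if, for every $\gamma=1/i$ with an integer
$1000\le i\le j$, it is $\gamma$-dense and has the following properties.
\begin{itemize}
\item[(R1)] If a line $h$ has $|b|\le1$ and passes through $z\in D_R$, then
some $A\in S$ has $|h_A-h|\le\gamma$ and $z\prec A$.
\item[(R2)] If $z\in D_1$ lies on the line of $A\in\Omega$, then
$p\prec A\prec q$ for some start points $p,q$ of $S$ within $\gamma$ of $z$.
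\item[(R3)] If a line $h$ has $|b|\le1$ and normal $\nu$, then some $B\in S$
has $|h_B-h|\le\gamma$ and $0<\det(\nu,\nu_B)\le t$.
\item[(R4)] If $z,z'\in D_1$, $|z-z'|\le\gamma^3$ and $|\nu|=1$, then there is
a chain
\[
z=p_0\prec A_1\prec p_1\prec\dots\prec A_k\prec p_k=z'
\]
whose dipoles belong to $S$ and have normals within $\gamma$ of $\nu$, and in
which $p_1,\dots,p_{k-1}$ are start points of $S$ within $\gamma$ of $z$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:rich}
Fix $0<\omega<1$ and $j$. Put $k=3\lceil1/\omega\rceil$ and $t=N^{-1+\omega}$.
For large $N$, a set of $N$ independent uniform dipoles of $\Omega$ is
$(k,j,t)$-rich with probability at least $1-\exp(-N^{\omega/3})$.
\end{lem}
\begin{proof}
We treat each of the finitely many values of $\gamma$ as fixed. The start point
of a uniform dipole has a density that is bounded above and below on $D_3$. If
$\sigma,\sigma'$ are the positions of the endpoints along their line, then
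$ds\,de=|\sigma-\sigma'|\,d\sigma\,d\sigma'\,d\varphi\,db$. Hence the line has
a bounded density in $(\varphi,b)$, which is also bounded below for $|b|\le2$.

Density and (R1)--(R3) therefore require $S$ to meet every member of a family
of sets of probability at least $ct$. These sets are semialgebraic of bounded
complexity, so the family has bounded VC-dimension. By the $\epsilon$-net
theorem \cite{HW}, some member is missed with probability at most
$N^Ce^{-cNt}$.

For (R4), fix $\nu$ and $z,z'\in D_1$ with $|z-z'|\le2\gamma^3$. Let
$B_0,B_1,B_2$ be the discs of radius $2\gamma^3$ about the vertices
\[
z,\qquad z+\tfrac{\gamma}{2}\nu^\perp+\tfrac{\gamma^2}{8}\nu,\qquad
z-\tfrac{\gamma}{2}\nu^\perp+\tfrac{\gamma^2}{8}\nu
\]
of a flat triangle. Consider lines that pass within $2t$ of two of these discs
and whose normal has positive product with $\nu$. For large $N$, their normals
are within $\gamma/2$ of $\nu$, and lines that belong to different sides of the
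triangle form an angle of at least $\gamma/8$. We look for a chain that runs
$k/3$ times around the triangle. Precisely, we put $p_0=z$ and $p_k=z'$ and
require
\[
p_i\in B_{i\bmod3},\quad \nu_{A_i}\cdot\nu>0,\quad
h_{A_i}(p_{i-1})\in[-2t,-t],\quad h_{A_i}(p_i)\in[t,2t].
\]
There are $q=2k-1$ free positions $A_1,p_1,\dots,p_{k-1},A_k$. Give each of them
its own set of $M=\lceil N^{1-\omega/2}\rceil$ sample dipoles, and let $Z$ count
the resulting chains. Each $p_i$ falls into its disc with probability at least
$c$. Given the points, each $A_i$ is suitable with probability at least $ct^2$.
Thus
\[
\E Z\ge c\,(Mt)^qt,\qquad\text{where}\qquad (Mt)^qt\ge N^{q\omega/2-1}\ge1 .
\]

To bound the second moment, condition on one chain and consider a second choice
of sample dipoles. The positions at which the choices differ form maximal runs.
A run of length $a$ fits between its two neighbors with probability
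$O(t^{a+1})$. Indeed, each of its first $a-1$ members must be within $2t$ of its
predecessor, which has probability $O(t)$. The last member must be within $2t$
of both its predecessor and its successor. It is either a line near two points
in different discs, or a point near two lines that form an angle of at least
$\gamma/8$. Both events have probability $O(t^2)$.

So the conditional expected number of chains that differ from the first in
$i\ge1$ positions is $O(M^it^{i+1})=O((Mt)^qt)$. It follows that
$\E Z^2\le C(\E Z)^2$, and hence $Z>0$ with probability at least $c$. The
sample allows $cN^{\omega/2}$ independent repetitions of this experiment. All
of them fail with probability at most $\exp(-cN^{\omega/2})$.

Finally, take a union bound over $z,z'$ in a $t/2$-net of $D_1$ and $\nu$ in a
$\gamma/2$-net of the circle. A chain for net points is also a chain, in the
sense of (R4), for the points and normals that they approximate.
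\end{proof}

\subsection{Coarse Rigidity}

For the rest of this section, $S\subseteq\Omega$ is finite, and placements are
defined on a finite set $X\subseteq D_R$ that contains the endpoints of $S$. We
consider the nonzero tests $\det(d_A,p-s_A)$ and $\det(d_A,d_B)$ with $A,B\in S$
and $p\in X$, each multiplied by its true sign. A placement is \emph{exact} if
it makes all of them positive, and \emph{$\eta$-feasible} if it makes all of
them at least $-\eta$. We put
\[
h_A^y(z)=\det(y_{e_A}-y_{s_A},\,z-y_{s_A})/|d_A| .
\]

\begin{lem}\label{lem:cage}
Let $S$ be $\gamma$-dense, with $\gamma$ small in terms of $R$. Let $p\in D_R$
and $z\in\R^2$. Suppose that, for each $A\in S$ whose line meets $D_{1/4}$ and
has $h_A(p)<0$, some affine function $h'$ satisfies $|h'-h_A|\le\gamma$ and
$h'(z)\le\gamma$. Then $|z-p|\le C\gamma$.
\end{lem}
\begin{proof}
Let $\nu$ be the normal of a line through $p$ that meets $D_{1/5}$. Choose
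$A\in S$ whose line is within $\gamma$ of $w\mapsto\nu\cdot(w-p)-(R+2)\gamma$.
The hypothesis applies to $A$ and gives $\nu\cdot(z-p)\le C\gamma(1+|z-p|)$.
The admissible normals form a symmetric set that contains an arc of length at
least $c$. Hence one of them has $\nu\cdot(z-p)\ge c|z-p|$.
\end{proof}

\begin{lem}\label{lem:coarse}
For every $\delta>0$ there is $\gamma>0$ with the following property. If $S$ is
$\gamma$-dense and $y$ is exact, then $\|Fy-x\|\le\delta$ for some $F\in\GA$.
\end{lem}
\begin{proof}
We first show that, for $A\in S$ and $p,q\in X\cap D_1$,
\begin{equation}\label{eq:order}
h_A(q)-h_A(p)\ge100\gamma\quad\Longrightarrow\quad h_A^y(y_q)>h_A^y(y_p).
\end{equation}
Take the parallel to $A$ through the midpoint of $pq$, and rotate it about this
point by $\pm3\gamma$. Approximate the two resulting lines by $B,B'\in S$. Both
have $p$ on their right and $q$ on their left, and $d_A$ is a positive
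combination of $d_B$ and $d_{B'}$. By Cramer's rule, the last fact depends only
on the signs of three direction tests. So all these facts also hold in $y$, and
\eqref{eq:order} follows.

Choose three dipoles of $S$ with normals within $\gamma$ of $(1,0)$, $(0,1)$ and
$(1,1)/\sqrt2$. Their direction tests keep their signs. After applying a map
from $\GA$ to $y$, we may therefore assume that their normals in $y$ are
positive multiples of $(1,0)$, $(0,1)$ and $(1,1)$. Write $y_p=(f(p),g(p))$.

Let $m$ be a large integer, and let $\gamma$ be small in terms of $m$. For
integers $|a|,|b|\le m^2/2$, choose a start point $p_{ab}$ within $\gamma$ of
$(a,b)/m^2$. By \eqref{eq:order}, the values of $f$, $g$ and $f+g$ at $p_{ab}$
increase strictly whenever $a$, $b$ and $a+b$ increase, respectively. Put
$f_a=f(p_{a0})$ and $g_b=g(p_{0b})$, for indices of absolute value at most
$m^2/2-1$. If $a+b+5\le a'+b'$, then
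\[
f_a+g_b<(f+g)(p_{a+1,b+1})<(f+g)(p_{a'-1,b'-1})<f_{a'}+g_{b'} .
\]
Thus every increment of one sequence over $i$ steps is smaller than every
increment of the other over $i+5$ steps. Consequently, every increment of
either sequence over $m$ steps is smaller than every increment of either
sequence over $m+10$ steps.

Scale $y$ so that the smallest increment over $m+10$ steps is $1/m$, and
translate it so that $f_0=g_0=0$. An increment over $i\le m^2$ steps then lies
between $\lfloor i/(m+10)\rfloor/m$ and $\lceil i/m\rceil/m$, so it equals
$i/m^2+O(1/m)$. Comparing an arbitrary point with the points $p_{a0}$ and
$p_{0b}$ by \eqref{eq:order}, we get $y_p=p+O(1/m)$ on $X\cap D_{1/3}$.

Now let the line of $A\in S$ meet $D_{1/4}$. It contains two points of
$D_{0.3}$ at distance $1/4$. Near each of them there are start points on both
sides of the line, at distance about $m^{-1/2}$ from it. These four points keep
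their sides and move by $O(1/m)$. Hence the oriented line of $A$ in $y$ is
within $O(m^{-1/2})$ of $h_A$. Lemma~\ref{lem:cage} now gives
$y_p=p+O(m^{-1/2})$ for every $p\in X$.
\end{proof}

\subsection{Fine Rigidity}

The next lemma says that a small feasible displacement is nearly affine, as
long as it is larger than $t$.

\begin{lem}\label{lem:improve}
For every $k$ and $0<\beta<1$ there is $j$ with the following property. Let $S$
be $(k,j,t)$-rich, and let $y$ be $\eta$-feasible with
\[
\|y-x\|\le\delta\le1/j,\qquad \eta+t\le\delta/j .
\]
Then $\|y-x-Wx\|\le\beta\delta$ for some affine map $W\colon\R^2\to\R^2$. The
coefficients of $W$ are at most an absolute constant times $\delta$.
\end{lem}
\begin{proof}
The last claim follows from the first, since $\|Wx\|\le2\delta$ and $S$ is
dense. Suppose that the first claim has a counterexample for every $j$. We let
$j\to\infty$, omit the index, and pass to subsequences freely. Put
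\[
v(p)=(y_p-p)/\delta,\qquad w_A=(h_A-h_A^y)/\delta .
\]
The vectors $v(p)$ and the coefficients of the affine functions $w_A$ are
uniformly bounded. Moreover,
\[
h_A^y(y_p)=h_A(p)+\delta\bigl(\nu_A\cdot v(p)-w_A(p)\bigr)+O(\delta^2).
\]
Since $\eta+t+\delta^2=o(\delta)$, feasibility gives, uniformly in $A$ and $p$,
\begin{equation}\label{eq:push}
\begin{aligned}
p\prec A&\ \Longrightarrow\ \nu_A\cdot v(p)\le w_A(p)+o(1),\\
A\prec p&\ \Longrightarrow\ w_A(p)\le\nu_A\cdot v(p)+o(1).
\end{aligned}
\end{equation}

\emph{Step 1: the displacement has a continuous limit.} Fix $\gamma=1/i$, and
let $p,q\in X\cap D_1$ satisfy $|p-q|\le\gamma^3$. For a unit vector $\nu$, take
a chain from $p$ to $q$ as in (R4). By \eqref{eq:push}, each link satisfies
\[
\nu\cdot v(p_{l-1})\le w_{A_l}(p_{l-1})+O(\gamma)+o(1)
\le\nu\cdot v(p_l)+O(\gamma)+o(1).
\]
Summing over the links and varying $\nu$, we obtain
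$|v(p)-v(q)|\le O(k\gamma)+o(1)$. The sets $X\cap D_1$ become dense in $D_1$.
The Arzel\`a--Ascoli argument therefore yields a continuous map $u$ on $D_1$
such that $v(p)\to u(z)$ whenever $p\in X\cap D_1$ tends to $z$.

\emph{Step 2: the limit keeps lines straight.} Suppose that $h_A$ tends to a
line $h$ with normal $\nu$ and $|b|<1$, and that $w_A\to w$. By (R2) and
\eqref{eq:push},
\begin{equation}\label{eq:chord}
\nu\cdot u(z)=w(z)\qquad\text{whenever } h(z)=0 \text{ and } |z|<1 .
\end{equation}
By density, every line with $|b|<1$ is such a limit. Hence the normal component
of $u$ is affine along every chord of $D_1$.

For a smooth map $u=(P,Q)$, this means $\det(a,D^2u[a,a])=0$ for all vectors
$a$. With subscripts for partial derivatives, the condition reads
\[
Q_{11}=0,\qquad P_{11}=2Q_{12},\qquad Q_{22}=2P_{12},\qquad P_{22}=0 .
\]
It implies $P_{122}=P_{222}=0$, $P_{111}=2Q_{112}=0$ and
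$P_{112}=2Q_{122}=4P_{112}$. So all third derivatives of $P$ vanish, and by
symmetry so do those of $Q$. The four equations then give
\begin{equation}\label{eq:proj}
u(z)=Mz+z_0+(a_0\cdot z)\,z
\end{equation}
for a matrix $M$ and vectors $z_0,a_0$. The chord property survives convolution
with a smooth kernel, on a slightly smaller disc. The maps \eqref{eq:proj} form
a finite-dimensional space, which is closed under limits. So \eqref{eq:proj}
also holds for our continuous $u$.

\emph{Step 3: the limit is affine.} Fix $\nu$ and $b,b'\in(-1,1)$. By density
and (R3), there are $A,B\in S$ whose lines tend to $\nu\cdot z-b$ and
$\nu\cdot z-b'$, with $0<\det(\nu_A,\nu_B)\le t$. Their direction test gives
\[
\det(\nu_A-\delta\nabla w_A,\ \nu_B-\delta\nabla w_B)\ge-\eta .
\]
Let $\nu^\perp$ be $\nu$ rotated counterclockwise by a right angle. Dividing by
$\delta$, we find $\nu^\perp\cdot(\nabla w_A-\nabla w_B)\ge-o(1)$. By
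\eqref{eq:chord} and \eqref{eq:proj}, the left side tends to
$(b-b')\,a_0\cdot\nu^\perp$. Since $b$, $b'$ and $\nu$ are arbitrary, $a_0=0$.
We extend $u$ affinely to the plane. Then \eqref{eq:chord} holds on the whole
line $h$.

\emph{Step 4: all points follow the limit.} As we have counterexamples, there
are $p\in X$ with $|v(p)-u(p)|>\beta$. Let $p\to z$ and $v(p)\to v_0$. If the
line through $z$ with normal $\nu$ meets the interior of $D_1$, then (R1),
\eqref{eq:push} and \eqref{eq:chord} give $\nu\cdot v_0\le\nu\cdot u(z)$. These
normals form a nonempty symmetric open set. Hence $v_0=u(z)$, which is a
contradiction.
\end{proof}

\begin{prop}\label{prop:view}
Fix $k$. There is $j_0$ such that, if $S$ is $(k,j_0,t)$-rich and $y$ is exact,
then $\|Fy-x\|\le Ct$ for some $F\in\GA$.
\end{prop}
\begin{proof}
Take a sufficiently large $j$ for Lemma~\ref{lem:improve} with $\beta=1/4$. If
$j_0\ge j$ is large, Lemma~\ref{lem:coarse} lets us assume
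$\|y-x\|\le\delta=1/j$. As long as $\delta\ge jt$, Lemma~\ref{lem:improve}
applies with $\eta=0$. The map $\mathrm{id}-W$ belongs to $\GA$, and
\[
\|(\mathrm{id}-W)y-x\|\le\delta/4+O(\delta^2)\le\delta/2 .
\]
The new placement is again exact. We repeat this until $\delta<jt$.
\end{proof}

\section{From Views to Survey Knowledge}\label{sec:survey}

\subsection{Patches and Charts}\label{sec:patches}

Assume $r\ge n^{-1/3+\varepsilon}$. Divide $K$ into squares of side
$1/\lceil8/r\rceil$, which lies between $r/10$ and $r/8$. The \emph{patch
coordinates} of a square are obtained by translating and scaling its inscribed
disc to $D_3$. If $s_A$ lies in the square, then $V_A$ contains all dipoles
that start in this square or in one that shares a side with it. In patch
coordinates, all endpoints of $V_A$ lie in $D_R$, where $R=5+120/\alpha$.

By the lower bound on $\rho$, the law of a dipole is a mixture in which the
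uniform law on the set $\Omega$ of a given square has weight at least $cr^2$.
By Chernoff's bound, the scene therefore contains $N=\lfloor c'nr^2\rfloor$
independent uniform members of this set, except with probability
$e^{-cnr^2}$. We put
\begin{equation}\label{eq:t}
t=N^{-1+\varepsilon/3},\qquad k=3\lceil3/\varepsilon\rceil,\qquad
\text{so that}\qquad \frac tr\le\frac{Cn^{\varepsilon/3}}{nr^3}=o(1).
\end{equation}
We have $N\ge cn^{1/3}$, and there are $O(n)$ squares. So Lemma~\ref{lem:rich}
shows that, for each fixed $j$, a.a.s.\ every square carries a $(k,j,t)$-rich
set of dipoles of the scene.

\begin{defn}[Chart]
A \emph{chart} of $V_A$ is a placement $y^A$ of the endpoints of $V_A$ such
that, in the coordinates of $K$, we have $\|F_Ay^A-x\|=O(tr)$ on these
endpoints for some $F_A\in\GA$.
\end{defn}

\begin{lem}\label{lem:glue}
Suppose that every square carries a rich set. From charts of all views, one can
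compute in polynomial time a placement $y^*$ with $\dis(y^*)=O(t/r)$. If the
charts are restrictions of one placement $y$, then $y^*=y$.
\end{lem}
\begin{proof}
Among the triples of endpoints common to $V_A$ and $V_B$, let $T$ span the
largest area in $y^A$. Say that $A$ is \emph{linked} to $B$ if this area is at
least $c_1$ times the largest area of any triangle in $y^A$. Ratios of areas
are affine invariants, so we may evaluate them in $F_Ay^A$. There, areas differ
from the true ones by $O(tr^2)$. All triangles of a view have area $O(r^2)$,
and a rich set contains one of area at least $cr^2$. For a suitable constant
$c_1$, it follows that $A$ is linked to $B$ whenever they start in the same or
in adjacent squares. For every link, $T$ has true area at least $cr^2$.

For a link, let $G_{AB}$ be the affine map that takes $y^B$ to $y^A$ on $T$.
The map $H_{AB}=F_AG_{AB}F_B^{-1}$ moves by $O(tr)$ the vertices of a triangle
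of diameter $O(r)$ and area at least $cr^2$. Hence its coefficients differ from
those of the identity by $O(t)$.

Fix a dipole $A_0$. For each $A$, take a shortest path of links
$A_0,A_1,\dots,A_m=A$. Then $m=O(1/r)$. On the endpoints of $A$ define
\[
y^*=G_{A_0A_1}\cdots G_{A_{m-1}A_m}\,y^A .
\]
On these two points, $F_{A_0}y^*=HF_Ay^A$, where $H$ is the product of the maps
$H_{A_{i-1}A_i}$. Since $t/r=o(1)$, we have $H=\mathrm{id}+O(t/r)$. So the
error of $s_A$ is $O(t/r)$, and the error of $d_A$ is $O(t)$. If the charts are
restrictions of $y$, all maps $G_{AB}$ are the identity.
\end{proof}

\subsection{Above the Threshold}

\begin{thm}\label{thm:upper}
Let $r\ge n^{-1/3+\varepsilon}$. Then a.a.s.\ every solution $y$ of $\Theta$
satisfies
\[
\dis(y)\le\frac{n^\varepsilon}{nr^3},\qquad\text{and moreover}\qquad
U(\Theta)\le\frac{n^\varepsilon}{nr^3}.
\]
\end{thm}
\begin{proof}
Each view contains a rich set, and all its pairs are observed. By
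Proposition~\ref{prop:view}, the restriction of a solution to a view is a
chart. Lemma~\ref{lem:glue} and \eqref{eq:t} give
$\dis(y)<\Delta=n^{\varepsilon/2}/(nr^3)$. The bound on $U(\Theta)$ follows
from Lemma~\ref{lem:pairs} and Markov's inequality.
\end{proof}

\subsection{Bending a Scene}

We now allow every $r\in(0,2]$ and construct solutions that follow the map
\[
\Phi_\kappa(z_1,z_2)=(z_1,\ z_2+\kappa z_1^2).
\]
Put $\kappa_*=\min\{\log n,\ n^{-\varepsilon}/(nr^3)\}$ and
$\theta=\kappa_*r^3\log n$, so that $n\theta\le n^{-\varepsilon}\log n$. Call a
pair \emph{tight} if its start points are within $2r/\alpha$ of each other and
one of its tests has absolute value at most $\theta$. A dipole is
\emph{isolated} if it belongs to no tight pair.

\begin{lem}\label{lem:bend}
Conditional on $A$, the probability that $A$ is not isolated is
$O(n\theta/\lambda_A)$. A.a.s., all but $o(n)$ dipoles are isolated, and for
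every $|\kappa|\le\kappa_*$ some solution agrees with $\Phi_\kappa x$ on all
isolated dipoles.
\end{lem}
\begin{proof}
Fix $A$ and $\lambda_B$. We claim that the pairs $(s_B,\varphi_B)$ which make
$A,B$ tight have measure $O(\theta/(\lambda_A\lambda_B))$. The point $s_B$ must
lie in a disc of radius $O(r)$. For given $\varphi_B$, a small side test
confines it to a strip of width $O(\theta/(r\lambda_A))$ or
$O(\theta/(r\lambda_B))$. A small direction test confines $\varphi_B$ to a set
of measure $O(\theta/(r^2\lambda_A\lambda_B))$. This proves the claim. By
\eqref{eq:dom} and Markov's inequality, the statements about isolation follow.

A.a.s., every dipole has $\lambda\ge1/n$. Let $L=\lceil2/\varepsilon\rceil$,
and count paths of $L$ tight pairs on $L+1$ distinct such dipoles. We integrate
over positions and angles successively along the path, and then over the
lengths. Each length contributes at most
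$C\int_{1/n}^{1/\alpha}\lambda^{-2}\lambda\,d\lambda=O(\log n)$. So the
expected number of paths is
\[
O\bigl(n\,(n\theta)^L(\log n)^{L+1}\bigr)=o(1).
\]
Hence a.a.s.\ every component of the graph of tight pairs occupies a region of
diameter $O(r)$.

The affine approximation of $\Phi_\kappa$ at a point $w$ is the shear
\[
\Phi_{\kappa,w}(z)=\bigl(z_1,\ z_2+\kappa(2w_1z_1-w_1^2)\bigr).
\]
It has determinant $1$, and it differs from $\Phi_\kappa$ by
$\kappa(z_1-w_1)^2$ in the second coordinate. Apply $\Phi_\kappa$ to the
isolated dipoles. In each other component, choose an endpoint $w$ and apply
$\Phi_{\kappa,w}$ to the whole component.

Tight pairs keep their relation, since both members undergo the same shear.
Let $A,B$ be observed and not tight. Their four endpoints are placed as by the
shear $\Phi_{\kappa,s_A}$, up to vertical errors $O(|\kappa|r^2)$. All
horizontal differences among these points are unchanged and are $O(r)$. So
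each test changes by $O(|\kappa|r^3)=o(\theta)$ and keeps its sign.
\end{proof}

\begin{thm}\label{thm:lower}
Let $0<r\le2$ and $\kappa=\min\{1,\ n^{-\varepsilon}/(nr^3)\}$. Then a.a.s.\
the following hold.
\begin{enumerate}
\item Some solution of $\Theta$ has distortion at least $c\kappa$.
\item If $r\le\alpha/10$, then $U(\Theta)\ge c\kappa$.
\item If $r\le n^{-1/3-\varepsilon}$, then $U(\Theta)=1-o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The density of the start points is bounded below on $K$. So a.a.s.\ every
cell of any fixed grid contains the start point of an isolated dipole. Take the
solution of Lemma~\ref{lem:bend}, and suppose that its distortion is less than
$\zeta$, as witnessed by $F(z)=Mz+z_0$. The quadratic map
\[
F\Phi_\kappa(z)-z=(M-I)z+z_0+\kappa z_1^2\,M(0,1)^{\top}
\]
is then bounded by $\zeta$ at a point of every cell. If the grid is fine
enough, all its coefficients are $O(\zeta)$. Thus $M=I+O(\zeta)$ and
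$\kappa|M(0,1)^{\top}|=O(\zeta)$, which gives $\zeta\ge c\kappa$.

(2) Let $\sigma_A$ be the slope of $A$, and let $\mu_A$ be the sum of the first
coordinates of its endpoints. The map $\Phi_\kappa$ changes the slope to
$\sigma_A+\kappa\mu_A$. The direction test of a pair changes its sign exactly
when the order of the two slopes changes.

Call $(A,B)$ \emph{reversible} if both dipoles have length in $[r/2,r]$ and
slope in $[-1,1]$, if $s_A\in[0.1,0.2]^2$ and $s_B\in[0.8,0.9]^2$, and if
$0<\sigma_A-\sigma_B<\kappa$. Then $\mu_B-\mu_A\ge1$, so $\Phi_\kappa$ reverses
the order of the slopes. A pair is reversible with probability at least
$c\kappa$. Given either member, the probability is $O(\kappa)$. The number of
reversible pairs thus has mean at least $c\kappa n^2$ and variance
$O(\kappa n^2+\kappa^2n^3)$. Since $\kappa n^2\to\infty$, it is a.a.s.\ at
least half its mean.

The members of a reversible pair are too far apart to be tight with each other.
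Given the pair, they are therefore both isolated with probability
$1-O(n\theta)=1-o(1)$. By Markov's inequality, a.a.s.\ only $o(\kappa n^2)$
reversible pairs have a member that is not isolated. The others are
undetermined by Lemma~\ref{lem:bend}.

(3) Here $\kappa_*=\log n$ for large $n$. If
$|\sigma_A-\sigma_B|<|\mu_A-\mu_B|\log n$, then one of the two maps
$\Phi_{\pm\log n}$ reverses the order of the slopes. By \eqref{eq:dom}, the
angles and the difference $\mu_A-\mu_B$ have bounded densities, so this
inequality holds with probability $1-o(1)$. Hence a.a.s.\ all but $o(n^2)$
pairs satisfy it and consist of isolated dipoles.
\end{proof}

\begin{exmp}
For $r=n^{-1/4}$, about $n^{3/2}$ pairs are observed. They determine all
relations except for $n^{7/4+o(1)}$, and this exponent is exact. For
$r=n^{-2/5}$, each view still contains about $n^{1/5}$ dipoles, and neighboring
views overlap. Nevertheless, almost no pair is determined.
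\end{exmp}

\section{Constraint Reasoning with Linear Programs}\label{sec:alg}

Our algorithms receive the views as lists of names of dipoles, the observed
relations, and the number $r$, which we take to be rational. They may contain
constants that depend on $\alpha$ and $\varepsilon$. They do not know $\rho$.

We multiply each observed test $g$ by its true sign, so that the constraint is
$g>0$. A test has the form $\det(a,b)$, where $a$ and $b$ are differences of
endpoints. If $L_g$ is its linearization at a placement $y$, then
\begin{equation}\label{eq:lin}
|g(y')-L_g(y')|\le8\delta^2\qquad\text{whenever }\|y'-y\|\le\delta .
\end{equation}

To \emph{normalize} a placement, we apply a map from $\GA$ that takes one of
its triangles of largest area to the triangle $(0,0),(1,0),(0,1)$. Suppose that
$y$ is normalized, and that $Fy$ lies in a fixed disc and contains a triangle
of area at least $c$. Then $F$ and $F^{-1}$ have bounded coefficients, because
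$F$ takes the standard triangle to a largest triangle of $Fy$.

\subsection{Computing the Map}

\begin{prop}\label{prop:charts}
Let $r\ge n^{-1/3+\varepsilon}$. A deterministic polynomial-time algorithm
a.a.s.\ computes charts of all views.
\end{prop}
\begin{proof}
Fix a view $V_A$. The analysis uses the patch coordinates of the square of
$s_A$. The constants $\ell,\ell',\gamma,\delta_0,C_1$ are chosen below.

Divide the names $1,\dots,n$ into blocks of size $\lceil\ell/r^2\rceil$,
ignoring a remainder. A block is \emph{good} for the square if it contains a
$\gamma$-dense subset of $\Omega$ and at most $\ell'$ of its dipoles start in
$D_R$. For each block we try to compute a candidate in three steps. We abandon
the block if a step cannot be carried out.

\emph{Landmarks.} The landmarks are the dipoles of the block that lie in $V_A$.
If there are at most $\ell'$ of them, we look up a rational solution $y$ of
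their scenario in a finite table, and we normalize it. For a good block,
Lemma~\ref{lem:coarse} gives $F\in\GA$ with $\|Fy-x\|\le\zeta$ on the landmarks.
Here $\zeta\ge\gamma$ can be made arbitrarily small by the choice of $\gamma$.
The coefficients of $F$ and of $G=F^{-1}$ are bounded by a constant $\Lambda$
that depends only on $R$.

\emph{Location.} For each other endpoint $p$ of the view, we choose $y_p$ so as
to minimize the largest violation of its side tests with the lines of the
landmarks. This is a linear program in three variables. For a good block, the
point $Gp$ has violation $O(\zeta)$, and hence so has $y_p$.
Lemma~\ref{lem:cage}, applied to $z=Fy_p$, shows that
$\|y-Gx\|=O(\zeta)\le\delta_0$ on the whole view.

\emph{Refinement.} For $\delta=\delta_0,\delta_0/2,\dots$, as long as
$\delta\ge C_1t$, we solve the linear program
\[
\|y'-y\|\le\delta,\qquad L_g(y')\ge-8\delta^2\quad
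\text{for all tests $g$ of the view}.
\]
We round the coordinates of $y'$ to multiples of $\delta/4$ and take the result
as the new $y$.

For a good block, we claim that each round starts with $\|y-Gx\|\le\delta$, for
some $G\in\GA$ such that $G$ and $G^{-1}$ have coefficients at most $2\Lambda$.
If so, $Gx$ satisfies the program by \eqref{eq:lin}. For any solution $y'$ of
the program, $G^{-1}y'$ is $O(\delta^2)$-feasible and within $O(\delta)$ of
$x$. Lemma~\ref{lem:improve}, with $\beta$ small in terms of $\Lambda$, gives
$W=O(\delta)$ such that
\[
\|y'-G(\mathrm{id}+W)x\|\le\delta/4 .
\]
After rounding, the error is at most $\delta/2$. We replace $G$ by
$G(\mathrm{id}+W)$. The changes of $G$ sum to $O(\delta_0)$, so the bound
$2\Lambda$ persists. The final candidate satisfies $\|y-Gx\|=O(t)$.

The constants are chosen in the following order. From $\Lambda$ we obtain
$\beta$, and then $j$ from Lemma~\ref{lem:improve}. We take $\delta_0$ so small
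and $C_1$ so large that this lemma applies in every round. It is applied to the
rich set of Section~\ref{sec:patches}, which belongs to the view. Next we
choose $\zeta$ and $\gamma$. Finally, we take $\ell$ and then $\ell'$ so large
that a block is good with probability at least $0.9$. There are at least
$cnr^2\ge cn^{1/3}$ independent blocks. So a.a.s., for every square, more than
half of the blocks are good.

It remains to select a candidate. For candidates $y$ and $\tilde y$, we search
by linear programming for an affine map $H$ with $\|Hy-\tilde y\|\le C_2t$. We
say that $\tilde y$ \emph{supports} $y$ if the search returns a map of positive
determinant. Let $y$ and $\tilde y$ come from good blocks, with maps $G$ and
$\tilde G$. If $C_2$ is large, then $\tilde GG^{-1}$ satisfies the program, and
every map that satisfies it is within $O(t)$ of this one. So $\tilde y$
supports $y$.

We output any candidate that is supported by more than half of the blocks. One
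exists, by the preceding argument. Any such candidate is supported by a good
block, and therefore it is a chart.
\end{proof}

\begin{thm}\label{thm:map}
Let $r\ge n^{-1/3+\varepsilon}$. A deterministic polynomial-time algorithm
a.a.s.\ computes a placement of distortion at most $n^\varepsilon/(nr^3)$ that
gives the true base relation to all but a fraction $n^\varepsilon/(nr^3)$ of
all pairs.
\end{thm}
\begin{proof}
Glue the charts of Proposition~\ref{prop:charts} by Lemma~\ref{lem:glue}. Then
apply \eqref{eq:t} and Lemma~\ref{lem:pairs} as in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Computing an Exact Solution}

The computed map may still violate observed constraints, and the smallest tests
of the scene can be below the error in \eqref{eq:lin}. However, the very small
tests belong to disjoint pairs of dipoles. We impose this property by linear
constraints and then repair these pairs separately. In this subsection,
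$\theta=n^{-1.6}$.

\begin{lem}\label{lem:sep}
Let $r\ge n^{-1/100}$, and fix $C_0$. Call a test \emph{small} if its absolute
value in the scene is at most $C_0\theta$. A.a.s., no two distinct small tests
involve a common dipole, and no small test $\det(a,b)$ has
$|a|,|b|\le C_0n^{-1/4}$.
\end{lem}
\begin{proof}
We have $\rho=O(n^{0.02})$. So we may compute with independent uniform
endpoints, at the cost of this factor for each dipole involved. If $\ell$ is
the distance of two uniform points, then
$\E\min\{1,\theta/\ell\}^2=O(\theta^2\log n)$.

Given a dipole of length $\ell$, each of its tests with another dipole is small
with probability $O(\min\{1,\theta/\ell\})$. Hence two tests on three dipoles
are both small with probability $O(\theta^2\log n)$. The same bound holds for
two side tests of one pair, by conditioning on the two points that their
triangles share. The direction test is, up to sign, the difference of the two
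side tests with the line of either dipole. So the case of a direction test and
a side test of one pair reduces to the preceding case. The expected number of
violations of the first claim is thus $O(n^{3.06}\theta^2\log n)=o(1)$.

For the second claim, the pair $(a,b)$ has a bounded density. Given $a$, the
vector $b$ must lie in a set of area $O(n^{-1/4}\theta/|a|)$. Integration over
$|a|\le C_0n^{-1/4}$ gives $O(n^{-1/2}\theta)$. The expected number of
violations is $O(n^{2.04}n^{-1/2}\theta)=o(1)$.
\end{proof}

\begin{thm}\label{thm:exact}
Let $r\ge n^{-1/100}$. A deterministic polynomial-time algorithm a.a.s.\
computes a solution of $\Theta$ with rational coordinates. In particular, this
holds for the complete $\DRAfp$ scenario of $n$ dipoles with independent
uniform endpoints in a square.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:map} with $\varepsilon=0.01$, and normalize the result
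$y$. Its distortion is at most $n^{-0.96}$. Hence
$\|y-Gx\|\le\delta=n^{-0.95}$ for some $G\in\GA$, where $G$ and $G^{-1}$ have
bounded coefficients. The algorithm replaces powers of $n$ by close rational
approximations. It solves the following linear program, in which $g$ and $g'$
range over the observed tests:
\begin{align*}
\|y'-y\|&\le\delta,\\
L_g(y')&\ge-8\delta^2,\\
L_g(y')+L_{g'}(y')&\ge\theta
&&\text{if $g\ne g'$ involve a common dipole},\\
L_g(y')&\ge\theta
&&\text{if both vectors of $g$ have length at most $n^{-1/4}$ in $y$}.
\end{align*}
Since $\delta^2=o(\theta)$, inequality \eqref{eq:lin} and Lemma~\ref{lem:sep},
with $C_0$ large, show that $Gx$ satisfies the program.

Let $y'$ be any solution of the program. Call $g$ \emph{critical} if
$L_g(y')<\theta/2$. By the third constraint, the critical tests belong to
disjoint pairs of dipoles. By the fourth, one vector of a critical test has
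length at least $n^{-1/4}/2$ in $y'$. So the test has a partial derivative of
absolute value at least $n^{-1/4}/4$ with respect to a coordinate of the head
of its other vector, and it is affine in this coordinate.

For each critical test, change this coordinate by $n^{-1.62}$ in the direction
that increases the test. Its value was at least $-16\delta^2=-16n^{-1.9}$, and
it grows by at least $n^{-1.87}/4$. It is not affected by the other changes, so
it becomes positive for large $n$. Every other observed test had value at least
$\theta/2-8\delta^2$ and changes by $O(n^{-1.62})=o(\theta)$. All observed
tests are now positive.
\end{proof}

The output can be checked directly, so the algorithm never needs to report a
false solution. It does not refute inconsistent networks.

\section{Summary and Conclusion}

We have determined, up to factors $n^{o(1)}$, how much survey knowledge follows
from error-free local observations of a random dipole scene. The answer is
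governed by $nr^3$. If this quantity is at least a positive power of $n$, the
observed relations fix the scene up to an affine map and a vanishing error, and
a map of nearly optimal quality can be computed in polynomial time. If it is at
most a negative power of $n$, the scene can be bent, and almost no pair is
determined. So the affine group, which organizes the composition table in
\cite{MLM}, is asymptotically the only ambiguity above the threshold. This
holds although the scenes contain no parallel or collinear dipoles.

Several questions remain. We obtain exact solutions only for $r\ge n^{-1/100}$,
an exponent that we have not optimized. We do not know whether they can be
found efficiently all the way down to the threshold. Some of our constants come
from a compactness argument, and we make no claim about performance on small
scenes. Our model also excludes shared endpoints, exact parallels and errors of
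perception. Real street networks have all three, and their thresholds may be
different.

\end{document}
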